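# Patience without Commitment in Stopping and Control Problems

Claude

*Autonomous unpublished manuscript*

**Key words:** comparative statics, discounting, internal rate of return, optimal stopping, patience, present bias, renewal sequence, sophistication

**JEL classification:** C61, D15, D81, D91, G31

## Abstract

This paper determines exactly when one discount function leads to later stopping than another, for an agent who cannot commit and who foresees her own future choices. Time is discrete and horizons are finite. For distinct stationary discount functions α and β, stopping is weakly later under β in every pure stopping problem if and only if β is a renewal sequence and is the convolution of α with a nonnegative sequence. The usual requirement that β/α be increasing is neither necessary nor sufficient. When stopping is combined with control and impatience is decreasing, we give a single inequality that is necessary and sufficient for values and continuation domains to be ordered in every problem. For quasi-hyperbolic agents with the same long-run discount factor, the inequality fails for every reduction of present bias short of its elimination. The characterizations allow for a nonnegative salvage value. As an application, we show that among discount functions with decreasing impatience, only exponential ones make the value of every managed project decreasing in the interest rate.

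## 1 Introduction

Patient decision makers are expected to keep their projects alive for longer. Quah and Strulovici (2009) made this precise: if the ratio β/α of two discount functions is increasing,[^1] then stopping occurs later under β, whatever the payoff process. If the project is also managed, its value is higher and its continuation domain is larger. Their agent always agrees with her earlier plans. Suppose instead that she discounts afresh from each date, as does a present-biased household. Which discount functions then make her stop later in every problem? Does the answer change when she manages the project?

These questions are delicate because an increase in patience changes the behavior of all future selves, and the current self may dislike the change. We answer them for sophisticated agents in the sense of Strotz (1955) and Pollak (1968), in discrete time and with finite horizons.

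Any discount function β with β(0) = 1 can be written uniquely as $\beta(k)=\sum_{j=1}^k g_j\beta(k-j)$ for $k\ge1$. The number $g_j$ is the weight that a self places on the *total* utility of the self who comes $j$ periods later. We call β a *renewal sequence* if all these weights are nonnegative. For α ≠ β, we show that stopping is always later under β if and only if β is a renewal sequence and $\beta=c*\alpha$ for some nonnegative sequence $c$. Convolution thus takes the place of the ratio order. The result follows from a characterization for arbitrary date-dependent weights, which also contains the discrete-time version of Quah and Strulovici's stopping theorem.

Control changes the answer. A more patient self may switch to a course of action that her less patient counterpart would have abandoned, and her predecessors may be worse off for it. Such switches can occur at every date, and their effects compound. When α is a renewal sequence and β exhibits decreasing impatience, we compute the worst case. Values and continuation domains are ordered in every problem if and only if

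$$\sum_{k\ge1} f_k\,\mu^{1-k}\le\beta(1),$$

where the $f_k$ are the weights of α and μ is an explicit function of α and β. For distinct quasi-hyperbolic functions $\kappa\delta^k$ and $\kappa'\delta'^k$, the condition reads

$$\kappa'\delta'\ge\delta(\kappa+\kappa'-\kappa\kappa').$$

If κ = κ′ = 0.7, for instance, the long-run discount factor must rise by 30 percent. After any smaller rise, there is a deterministic project that the agent would have started and now rejects.

The closest work is Quah and Strulovici (2013), the published version of the paper cited above. It admits time-inconsistent agents and gives sufficient conditions for monotonicity. We claim no novelty for the possibility of reversals, or for the sufficiency of the ratio order in pure stopping problems with decreasing impatience. Our contribution is the necessary and sufficient conditions, with and without control.

The reading of discounting as altruism toward later selves comes from Bergstrom (1999) and Sáez-Martí and Weibull (2005); see also Galperti and Strulovici (2017). O'Donoghue and Rabin (1999) and Kleinberg, Oren, and Raghavan (2016) show that a sophisticated agent can respond perversely to better opportunities, and our counterexamples build on that idea. Huang and Nguyen-Huu (2018), Ebert, Wei, and Zhou (2020), and Jin and Yang (2026) study equilibrium stopping in continuous or general time, which we do not treat. Whitmeyer (2024) compares patience through the evaluation of fixed payoff streams.

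[^1]: The words "increasing," "decreasing," and "later" are used in the weak sense.

## 2 Pure Stopping Problem

Dates are $t=0,\dots,T$. A *stopping problem* is an integrable process $\{u_t\}$ adapted to some filtration, and $E_t$ denotes conditional expectation. At date $t$, self $t$ either continues and collects $u_t$, or stops for good and collects nothing more. She gives weight $\alpha(t,s)>0$ to the payoff of date $s\ge t$, with $\alpha(t,t)=1$.

Each self takes the behavior of her successors as given, and stops when indifferent. Starting from $\tau^\alpha_{T+1}=T+1$, define

$$V^\alpha_t=E_t\Big[\sum_{s=t}^{\tau^\alpha_{t+1}-1}\alpha(t,s)u_s\Big],\qquad
\tau^\alpha_t=\begin{cases}\tau^\alpha_{t+1}&\text{if }V^\alpha_t>0,\\ t&\text{otherwise.}\end{cases}\tag{1}$$

Thus $V_t^\alpha$ is the value of continuing, $W^\alpha_t=\max\{V^\alpha_t,0\}$ is the value of self $t$, and $\tau^\alpha=\tau^\alpha_0$ is the stopping time. The same notation applies to a second system of weights β.

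Let $A$ and $B$ be the upper triangular matrices with entries $\alpha(t,s)$ and $\beta(t,s)$, and set

$$g=I-B^{-1},\qquad c=BA^{-1}.$$

Note that $g(t,t+1)=\beta(t,t+1)>0$. To compare the two agents, we evaluate the behavior of the first with the weights of the second:

$$\tilde V_t=E_t\Big[\sum_{s=t}^{\tau^\alpha_{t+1}-1}\beta(t,s)u_s\Big],\qquad \tilde W_t=\tilde V_t\,1_{V^\alpha_t>0}.$$

**Lemma 1** *For every $t$,*

$$V^\beta_t=u_t+\sum_{s>t}g(t,s)\,E_t\big[W^\beta_s1_{\tau^\beta_{t+1}\ge s}\big],\tag{2}$$

$$\tilde V_t=u_t+\sum_{s>t}g(t,s)\,E_t\big[\tilde W_s1_{\tau^\alpha_{t+1}\ge s}\big],\tag{3}$$

$$\tilde V_t=V^\alpha_t+\sum_{s>t}c(t,s)\,E_t\big[W^\alpha_s1_{\tau^\alpha_{t+1}\ge s}\big].\tag{4}$$

*Proof.* Since $B=I+gB$ and $B=cA$, we have for $k>t$

$$\beta(t,k)=\sum_{t<s\le k}g(t,s)\beta(s,k)=\alpha(t,k)+\sum_{t<s\le k}c(t,s)\alpha(s,k).$$

Substitute these expressions in the definitions of $V^\beta_t$ and $\tilde V_t$, and exchange the order of summation. For either agent, the event $\{\tau_{t+1}\ge s\}$ is known at date $s$, and on it $\tau_{t+1}=\tau_s$. Conditioning the $s$-th term on the information of date $s$ gives the three identities. ■

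Suppose that $A\ne B$, and let $m$ be the last date at which the rows of $A$ and $B$ differ. Call date $t$ *regular* if

- $c(t,s)\ge0$ for all $s>t$, and
- in case $t<m$, also $g(t,s)\ge0$ for all $s>t$.

**Theorem 1** *The following statements are equivalent.*

*(i) $\tau^\alpha\le\tau^\beta$ almost surely, in every stopping problem.*

*(ii) $V^\alpha_t\le V^\beta_t$ almost surely for all $t$, in every stopping problem.*

*(iii) Every date is regular.*

Both directions of the proof use the next lemma.

**Lemma 2** *If dates $t,\dots,T$ are regular, then $V^\beta_t\ge\tilde V_t\ge V^\alpha_t$.*

*Proof.* We use backward induction, the case $t=T$ being trivial. If the inequalities hold at all $s>t$, then $W^\beta_s\ge\tilde W_s\ge W^\alpha_s\ge0$ at those dates, and $\tau^\beta_{t+1}\ge\tau^\alpha_{t+1}$. Identity (4) gives $\tilde V_t\ge V^\alpha_t$. If $t<m$, a term-by-term comparison of (2) and (3) gives $V^\beta_t\ge\tilde V_t$. If $t\ge m$, the two agents have identical selves after $t$, so $V^\beta_t=\tilde V_t$. ■

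*Proof of Theorem 1.* Lemma 2 shows that (iii) implies (ii), and (ii) implies (i) by (1).

Suppose that (iii) fails, and let $t$ be the last date that is not regular. Write $\Delta_s=V^\beta_s-V^\alpha_s$. This difference depends only on payoffs after $s$, and it is nonnegative for $s>t$ by Lemma 2.

It suffices to find a problem in which $\Delta_t$ is a negative constant. We can then choose $u_t$ so that $V_t^\alpha>0>V_t^\beta$, and choose earlier payoffs large enough for both agents to reach $t$. This gives $\tau^\beta=t<\tau^\alpha$. In the constructions below, payoffs are chosen backward, so that $V_s^\alpha$ or $V_s^\beta$ can be given any prescribed value.

*Case 1: $c(t,n)<0$ for some $n>t$.* Choose deterministic payoffs with $V^\alpha_n=1$ and $V^\alpha_s=\varepsilon>0$ at all other dates $s>t$. Both agents continue at every date after $t$, so $V_t^\beta=\tilde V_t$. By (4), $\Delta_t=c(t,n)+O(\varepsilon)$, which is negative for small ε.

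*Case 2: $t<m$ and $g(t,n)<0$ for some $n>t$.* Necessarily $n\ge t+2$. We construct two deterministic streams on the dates $t+2,\dots,T$.

The first stream has $V^\beta_s=1$ for $s>m$, and $V^\beta_s=\Delta_s/2$ for $t+2\le s\le m$. We claim that $\Delta_s>0$ for $t+1\le s\le m$. By (4), $\Delta_m=\sum_{s>m}c(m,s)$. The terms are nonnegative, and they are not all zero because the $m$-th rows of $A$ and $B$ differ. Next, let $t+1\le s<m$ and suppose that $\Delta_{s+1}>0$. At date $s+1$ the α-agent stops and the β-agent continues. Hence $V^\alpha_s=u_s$, and regularity of $s$ together with (2) gives
$$\Delta_s\ge g(s,s+1)W^\beta_{s+1}>0.$$
This proves the claim.

The second stream has $V^\beta_n=1$ and $V^\beta_s=\varepsilon$ at all other dates $s\ge t+2$.

Let a coin, observed at date $t+2$, select the first stream with probability ε and the second otherwise. Then $\Delta_{t+1}$ is an average of a positive number and a nonnegative number, and so is positive. Choose $u_{t+1}$ with $0<V^\beta_{t+1}<\min\{\varepsilon,\Delta_{t+1}\}$. The α-agent stops at $t+1$, so $V^\alpha_t=u_t$. The β-agent continues at every date after $t$, so (2) yields $\Delta_t=g(t,n)+O(\varepsilon)$, which is negative for small ε. ■

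The agents of Quah and Strulovici (2009) have weights $\alpha(t,s)=\alpha(s)/\alpha(t)$ and $\beta(t,s)=\beta(s)/\beta(t)$. In that case $g(t,s)=0$ for $s>t+1$, so the condition on $g$ always holds. Moreover, for $s>t$,

$$c(t,s)=\frac{\beta(s-1)}{\beta(t)}\Big[\frac{\beta(s)}{\beta(s-1)}-\frac{\alpha(s)}{\alpha(s-1)}\Big].$$

Condition (iii) then says precisely that β/α is increasing.

### 2.1 Stationary Discount Functions

From now on, weights depend only on the delay: $\alpha(t,s)=\alpha(s-t)$, where the *discount function* α is a positive sequence with α(0) = 1. Problems may have any finite horizon.

Write $\hat\alpha(z)=\sum_k\alpha(k)z^k$, and similarly for other sequences. Define $f$, $g$, and $c$ by the formal power series

$$\hat f=1-1/\hat\alpha,\qquad \hat g=1-1/\hat\beta,\qquad \hat c=\hat\beta/\hat\alpha.$$

Then $g(t,s)=g_{s-t}$ and $c(t,s)=c_{s-t}$, and $c$ is the unique sequence with $\beta=c*\alpha$. We call α a *renewal sequence* if $f\ge0$, without requiring that $\sum_k f_k\le1$.

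A discount function exhibits *decreasing impatience* if $\alpha(k+1)/\alpha(k)$ is increasing in $k$. This covers hyperbolic and quasi-hyperbolic discounting, and all mixtures of exponentials. By a theorem of Kaluza (1928), every positive sequence with α(0) = 1 and increasing successive ratios is a renewal sequence.

**Theorem 2** *Let $\alpha\neq\beta$. Then $\tau^\alpha\le\tau^\beta$ in every stopping problem if and only if β is a renewal sequence and $\beta=c*\alpha$ with $c\ge0$. In that case, $W^\alpha_t\le W^\beta_t$ for all $t$.*

*Proof.* Let $k_0$ be the first delay at which α and β differ. For $T<k_0$ the agents coincide. For $T\ge k_0$, Theorem 1 applies with $m=T-k_0$. If $g\ge0$ and $c\ge0$, every date is regular. Conversely, regularity of date 0 for all $T>k_0$ gives $g\ge0$ and $c\ge0$. ■

The next lemma relates convolution to the ratio order. It is a variant of an argument used to compare Nörlund means (see Hardy, 1949, Chapter IV).

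**Lemma 3** *Let β be a renewal sequence. If $w/\beta$ is nonnegative and increasing, then $w=\psi*\beta$ with $\psi\ge0$.*

*Proof.* The sequence $w$ is a nonnegative combination of the sequences $\beta(k)1_{k\ge j}$, $j\ge0$, so it is enough to treat these. The case $j=0$ is trivial. For $j\ge1$, the coefficient of $z^n$ in $(1-\hat g(z))\sum_{k\ge j}\beta(k)z^k$ is zero when $n<j$. When $n\ge j$, it equals

$$\beta(n)-\sum_{i=1}^{n-j}g_i\beta(n-i)=\sum_{i=n-j+1}^{n}g_i\beta(n-i)\ge0.\qquad■$$

**Corollary 1** *Suppose that $\alpha\ne\beta$ and that β/α is increasing. Then $\tau^\alpha\le\tau^\beta$ in every stopping problem if and only if β is a renewal sequence.*

*Proof.* Necessity is part of Theorem 2. For sufficiency, apply Lemma 3 to $w=\beta-\alpha$. This gives $\hat\alpha=(1-\hat\psi)\hat\beta$ with $\psi\ge0$ and $\psi_0=0$. Hence $\hat c=\sum_{n\ge0}\hat\psi^{\,n}$ has nonnegative coefficients. ■

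The ratio order alone is therefore not sufficient. For example, let α = (1, 0.5, 0.1), β = (1, 0.9, 0.3), and $u=(1,-8,10)$. The α-agent collects the first payoff and then stops. The β-agent would continue at date 1, which makes the project worth −3.2 at date 0, so she never starts.

Nor is the ratio order necessary, even under decreasing impatience. Let $\alpha(k)=\frac14(\frac45)^k$ for $k\ge1$, so that $f_k=\frac15(\frac35)^{k-1}$. Define β by $\hat g=\hat f+z/10$. Then $\hat c=1+z\hat\beta/10$ has nonnegative coefficients, and Theorem 2 applies. Here $\hat\beta=(1-0.6z)/(1-0.9z+0.06z^2)$, so β is a mixture of two exponentials. Yet β/α begins with the values 1, 3/2, 21/16.

## 3 Stopping Combined with Control

We now let the agent manage the project. A *control problem* is a finite tree. At each node $h$, the agent may stop and receive zero, or choose from a finite, possibly empty, set of actions. Action λ pays $u(h,\lambda)$ and leads, one period later, to a random successor node whose distribution depends on $(h,\lambda)$.

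An *equilibrium* assigns to each node a choice that maximizes the expected discounted payoff of the current self, given the choices at later nodes. Ties may be broken in any way. Let $W^\alpha(h)\ge0$ be the resulting value, and let $C(\alpha)=\{h:W^\alpha(h)>0\}$ be the *continuation domain*. By the computation that gave (2), the value of action λ at $h$ is

$$u(h,\lambda)+\sum_{k\ge1}f_k\,E[W^\alpha(h_k)],\tag{5}$$

where $h_1,h_2,\dots$ are the nodes reached by taking λ and then following the equilibrium. Here and below, a term involving $h_k$ is zero if the agent has stopped before reaching it.

Under control, durations need not be ordered even with exponential discounting (Quah and Strulovici, 2009, Section 3.3). We therefore compare values and domains. Put

$$a=\alpha(1)=f_1,\qquad b=\beta(1),\qquad \theta_n=\beta(n)-a\beta(n-1)\quad(n\ge1).$$

If β exhibits decreasing impatience and $a<b$, then every $\theta_n$ is positive. Define

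$$\mu=\inf_{n\ge1}\frac{\theta_{n+1}}{\theta_n}\quad\text{if }a<b,\qquad\qquad\mu=b\quad\text{if }a\ge b.$$

**Theorem 3** *Let $\alpha\ne\beta$. Suppose that α is a renewal sequence and that β exhibits decreasing impatience. The following statements are equivalent.*

*(i) $W^\alpha\le W^\beta$ at every node, for every control problem and every pair of equilibria.*

*(ii) $C(\alpha)\subset C(\beta)$, for every control problem and every pair of equilibria.*

*(iii) The discount functions satisfy*

$$\sum_{k\ge1}f_k\,\mu^{1-k}\le b.\tag{6}$$

*If (6) fails, there is a deterministic problem, with at most two actions per node, that the α-agent starts in every equilibrium and the β-agent starts in none.*

Clearly (i) implies (ii). Section 3.1 shows that (iii) implies (i). Section 3.2 proves the last assertion, and hence that (ii) implies (iii).

### 3.1 Value Monotonicity

Assume (6), so that $a\le b$. Write $b_k=\beta(k+1)/\beta(k)$. This sequence is increasing and starts at $b$, so

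$$\theta_{n+1}=\beta(n)(b_n-a)\ge b\,\beta(n-1)(b_{n-1}-a)=b\,\theta_n.$$

Consequently,

$$\mu\ge b\qquad\text{and}\qquad\theta_{n+1}\ge\mu\theta_n\quad\text{for all }n\ge1.\tag{7}$$

Fix a problem and an equilibrium for each agent. Starting from a node $h$, let $v_k$ be the expected payoff that the β-agent collects $k$ periods later. Then $W^\beta(h)=\sum_k\beta(k)v_k$. The β-self who lives one period *before* $h$ values the same behavior at

$$R(h)=\sum_{k\ge0}\beta(k+1)v_k.$$

The key step is a lower bound on $R(h)$ in terms of the two values at $h$ alone.

**Lemma 4** *At every node, $R(h)\ge b\,W^\alpha(h)+\mu\,[W^\beta(h)-W^\alpha(h)]$.*

*Proof.* Let $h=h_0,h_1,\dots$ be the path of the β-agent, and let $p_k=E[W^\alpha(h_k)]\ge0$. The α-self at $h_k$ could copy the current choice of the β-self. By (5) and $f\ge0$, this implies

$$p_k\ge v_k+a\,p_{k+1}.\tag{8}$$

Set $w_k=\beta(k+1)-\mu\beta(k)=\beta(k)(b_k-\mu)$. Since $w_0=b-\mu$, the lemma asserts that

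$$\sum_k w_kv_k\ge w_0p_0.$$

Let $K$ be the first index with $w_K>0$. By (7), $K\ge1$. If there is no such index, let $K$ exceed the depth of the tree. We split the sum at $K$.

If there is no such index, the terms with $k\ge K$ vanish. Otherwise, the ratio

$$\frac{w_{K+k}}{\beta(k)}=(b_{K+k}-\mu)\,b_kb_{k+1}\cdots b_{k+K-1}$$

is positive and increasing in $k$. By Kaluza's theorem and Lemma 3, $w_{K+k}=\sum_{j\le k}\psi_j\beta(k-j)$ with $\psi\ge0$. Therefore

$$\sum_{k\ge K}w_kv_k=\sum_{j\ge0}\psi_j\sum_{i\ge0}\beta(i)v_{K+j+i}=\sum_{j\ge0}\psi_j\,E[W^\beta(h_{K+j})]\ge0.$$

For $k<K$ we have $w_k\le0$, so (8) gives

$$\begin{aligned}\sum_{k<K}w_kv_k&\ge\sum_{k<K}w_k(p_k-ap_{k+1})\\&=w_0p_0+\sum_{k=1}^{K-1}(w_k-aw_{k-1})p_k-aw_{K-1}p_K.\end{aligned}$$

By (7), $w_k-aw_{k-1}=\theta_{k+1}-\mu\theta_k\ge0$. Also $w_{K-1}\le0$. The right side is thus at least $w_0p_0$. ■

*Proof that (iii) implies (i).* Now let $h_0,h_1,\dots$ be the path of the *α-agent* from an arbitrary node $h_0$. Put

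$$P_j=E[W^\alpha(h_j)]\ge0,\qquad D_j=E[W^\beta(h_j)-W^\alpha(h_j)].$$

If the α-agent takes action λ at $h_j$, then $W^\alpha(h_j)$ is given by (5). The β-self at $h_j$ can also take λ, so

$$W^\beta(h_j)\ge u(h_j,\lambda)+E[R(h_{j+1})\mid h_j].$$

If the α-agent stops at $h_j$, then $W^\beta(h_j)-W^\alpha(h_j)\ge0$ and all later terms vanish. Taking expectations and using Lemma 4, we obtain

$$D_j\ge\mu D_{j+1}+bP_{j+1}-\sum_{k\ge1}f_kP_{j+k}.$$

Multiply by $\mu^j$ and sum over $j\ge0$. Only finitely many terms are nonzero, and the result is

$$D_0\ge\sum_{n\ge1}\mu^{n-1}\Big(b-\sum_{k=1}^nf_k\mu^{1-k}\Big)P_n\ge0.\qquad■$$

### 3.2 Deterministic Counterexamples

An example shows the mechanism. Let α(k) = 0.5 and β(k) = 0.6 for all $k\ge1$. Starting a project costs 27. One period later, the agent chooses between a short stream (−40, 100) and a long stream (0, −50, 90).

The α-agent would abandon the long stream when its cost falls due. She therefore picks the short one, and starting is worth 3 to her. The β-agent would complete the long stream, and at date 1 she values it at 24, against 20 for the short one. Foreseeing this choice, she values starting at −3.

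The general construction places such a stream at every date. A *decoy with parameter ν* is a deterministic stream $d_0,\dots,d_n$, offered as an action that pays $d_0$ and is followed by a pure stopping problem, with the following properties:

- in every equilibrium, the action has value 0 for the α-agent;
- in every equilibrium, the β-agent completes the stream once she has begun it, and $\sum_k\beta(k)d_k=1$;
- $\sum_k\beta(k+1)d_k=\nu$.

**Lemma 5** *Under the hypotheses of Theorem 3, suppose that $\alpha\le\beta$ pointwise and that (6) fails. Then there are an integer $N$ and a decoy with parameter $\nu>0$ such that $\sum_{k=1}^Nf_k\nu^{1-k}>b$.*

*Proof.* Take any $n$ with $\alpha(n)<\beta(n)$. Consider the stream with $d_0=-\alpha(n)$, $d_n=1$, and zeros in between, divided by $\beta(n)-\alpha(n)$. This is a decoy, with

$$\nu=\frac{\beta(n+1)-b\,\alpha(n)}{\beta(n)-\alpha(n)}\ge b>0.$$

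If $a=b$, failure of (6) means that $f_k>0$ for some $k\ge2$. Any $\nu>0$ then has the required property.

Suppose that $a<b$. The decoy above with $n=1$ has $\nu=\theta_2/\theta_1$. For $n\ge2$ and $0<\eta<b-a$, consider the stream with $d_{n-1}=-(a+\eta)$, $d_n=1$, and zeros before, divided by $\theta_n-\eta\beta(n-1)>0$. The α-agent never pays the cost at date $n-1$, so her value is zero. The β-agent always continues, because $\beta(j)>(a+\eta)\beta(j-1)$ for all $j\ge1$. This is a decoy with

$$\nu=\frac{\theta_{n+1}-\eta\beta(n)}{\theta_n-\eta\beta(n-1)},$$

which tends to $\theta_{n+1}/\theta_n$ as η tends to zero. There are thus decoys with ν arbitrarily close to μ. Since some partial sum in (6) exceeds $b$, the conclusion follows by continuity. ■

*Proof of the last assertion of Theorem 3.* If $\alpha(n)>\beta(n)$ for some $n$, offer a prize of 1 at date $n$ for an initial cost strictly between β(n) and α(n). Otherwise, take $N$ and the decoy from Lemma 5.

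Multiply the decoy by $\gamma>0$ and add $y$ to its first payoff. The resulting action has value $y$ for the α-agent and $y+\gamma$ for the β-agent. If the β-agent takes it, her preceding self values it at $by+\nu\gamma$.

Let $y_N=1$ and $y_j=\varepsilon>0$ for $j<N$. Consider nodes $h_0,\dots,h_N$. At $h_j$ there is a *main action*, which pays

$$u_j=y_j-\sum_{k=1}^{N-j}f_ky_{j+k}$$

and leads to $h_{j+1}$, or ends the project if $j=N$.

We add decoys backward from $j=N$. Suppose that, at each of $h_{j+1},\dots,h_N$, the α-agent takes the main action and the β-agent takes the decoy. By (5), the main action at $h_j$ has value $y_j$ for the α-agent. Let $y_j+\Delta_j$ be its value for the β-agent.

If $\Delta_j<0$, halt the construction. Otherwise, add at $h_j$ a decoy with $y=y_j-\varepsilon$ and $\gamma=\Delta_j+2\varepsilon$. The main action is then the unique best choice of the α-agent, and the decoy is the unique best choice of the β-agent.

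We have $\Delta_N=0$ and, for as long as the construction proceeds,

$$\Delta_{j-1}=\nu\Delta_j+by_j-\sum_{k=1}^{N-j+1}f_ky_{j-1+k}+(2\nu-b)\varepsilon.$$

If it reaches $j=0$, then

$$\Delta_0=\nu^{N-1}\Big(b-\sum_{k=1}^Nf_k\nu^{1-k}\Big)+O(\varepsilon),$$

which is negative for small ε. The construction therefore halts at some $j$ with $\Delta_j<0$. Take $h_j$ as the root, and subtract $y_j+\Delta_j/2$ from $u_j$. Starting is now worth $-\Delta_j/2>0$ to the α-agent and $\Delta_j/2<0$ to the β-agent. ■

## 4 Salvage Value

Suppose that stopping at a date $t\le T$ pays an adapted, integrable amount $G_t\ge0$, discounted like any other payoff of that date. In a control problem, stopping at $h$ pays $G(h)\ge0$, and the continuation domain is $\{h:W(h)>G(h)\}$.

**Theorem 4** *Theorems 1, 2, and 3 remain true when problems may have a nonnegative salvage value.*

*Proof.* The counterexamples above have $G=0$, so only sufficiency needs proof.

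In a pure stopping problem, include the discounted salvage payment in $V_t$ and $\tilde V_t$. Self $t$ now continues if and only if $V_t>G_t$, and $W_t=\max\{V_t,G_t\}$. Let $\tilde W_t$ equal $\tilde V_t$ where the α-agent continues and $G_t$ elsewhere. Lemma 1 holds with the same proof. The inequalities $V^\beta_s\ge\tilde V_s\ge V^\alpha_s$ still imply $W^\beta_s\ge\tilde W_s\ge W^\alpha_s\ge0$, and they still imply that the β-agent continues at $s$ whenever the α-agent does. The proof of Lemma 2 is therefore unchanged.

In a control problem, treat the salvage value as an additional action that pays $G(h)$ and ends the project. Part (i) of Theorem 3 applies, and it implies the inclusion of domains. ■

## 5 Applications

### 5.1 Internal Rate of Return

Arrow and Levhari (1969) showed that the value of a deterministic project that can be interrupted is decreasing in the interest rate. A single cutoff, the internal rate of return, then separates acceptance from rejection. Quah and Strulovici (2009) extended this to stochastic and managed projects.

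To see what remains without commitment, fix a discount function α and let an agent who faces the rate $r$ use $\alpha_r(k)=e^{-rk}\alpha(k)$.

**Theorem 5**

*(a) The value of every pure stopping problem is decreasing in $r$ if and only if α is a renewal sequence. If it is not, then for any $r'<r$ some project is accepted at $r$ and rejected at $r'$.*

*(b) Suppose that α exhibits decreasing impatience. The value of every control problem is decreasing in $r$ if and only if α is exponential. If it is not, then for any $r$ and any $r'<r$ close enough to $r$, some deterministic project is accepted at $r$ and rejected at $r'$.*

*Proof.* The weights associated with $\alpha_r$ are $e^{-rk}f_k$, and $\alpha_{r'}/\alpha_r$ is increasing when $r'<r$.

(a) If α is a renewal sequence, Corollary 1 and Theorem 2 give monotonicity. If it is not, the proof of Theorem 1 provides a date at which the agent continues under $r$ and stops under $r'$. By stationarity, this date can be taken to be 0.

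(b) Apply Theorem 3 to the pair $(\alpha_r,\alpha_{r'})$. If α is exponential, (6) reduces to $a\le b$, which holds. Otherwise, let $n$ be the smallest index $n\ge2$ with $f_n>0$, so that $\alpha(n)-\alpha(1)\alpha(n-1)=f_n$. As $r'$ increases to $r$, $b$ tends to $a$ and $\theta_n$ tends to $e^{-rn}f_n>0$. Hence $\mu\le\theta_{n+1}/\theta_n$ stays bounded. The left side of (6) is at least $a+e^{-rn}f_n\mu^{1-n}$, so it eventually exceeds $b$. ■

### 5.2 Present Bias

Consider two distinct quasi-hyperbolic discount functions (Phelps and Pollak, 1968; Laibson, 1997), given for $k\ge1$ by

$$\alpha(k)=\kappa\delta^k,\qquad\beta(k)=\kappa'\delta'^k,$$

with all four parameters in (0, 1].

**Corollary 2** *Stopping is later under β in every pure stopping problem if and only if $\delta'\ge\delta$ and $\kappa'\delta'\ge\kappa\delta$. The continuation domain is larger under β in every control problem if and only if*

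$$\kappa'\delta'\ge\delta(\kappa+\kappa'-\kappa\kappa').\tag{9}$$

*Proof.* If $\beta=c*\alpha$ with $c\ge0$, then $\beta\ge\alpha$ pointwise, since $c_0=1$. This gives the first two inequalities. Conversely, those inequalities make β/α increasing, and Corollary 1 applies.

For control, note that $f_k=\kappa\delta\,[(1-\kappa)\delta]^{k-1}$. If $a\ge b$, each of (6) and (9) holds exactly when $a=b$ and $\kappa=1$. If $a<b$, then $\theta_{n+1}/\theta_n=\delta'$ for $n\ge2$, while $\theta_2/\theta_1=b(\delta'-a)/(b-a)\ge\delta'$. Thus $\mu=\delta'$. Summing the geometric series turns (6) into $a\le b\,[1-(1-\kappa)\delta/\delta']$, which is (9). ■

When $\delta'=\delta$, condition (9) forces $\kappa'=1$. A partial reduction of present bias thus delays stopping in every unmanaged project, yet it always deters the agent from some managed project that she would otherwise have undertaken.

For discount functions with heavy tails, the conclusion is stronger still.

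**Corollary 3** *Under the hypotheses of Theorem 3, suppose that β is decreasing and that $C(\alpha)\subset C(\beta)$ in every control problem. Then $\sum_{k\ge0}\alpha(k)\le\sum_{k\ge0}\beta(1)^k$. In particular, if $\alpha(k)=1/(1+\gamma k)$ with $\gamma>0$, then β is identically 1.*

*Proof.* We first show that $\mu\le1$. If $a\ge b$, then $\mu=b\le1$. If $a<b$, then $\mu^{n-1}\theta_1\le\theta_n\le1$ for all $n$, with $\theta_1>0$.

Inequality (6) therefore gives $\sum_kf_k\le b$, and so

$$\sum_k\alpha(k)=\sum_{n\ge0}\Big(\sum_kf_k\Big)^n\le\sum_{n\ge0}b^n.$$

In the hyperbolic case the left side is infinite, so $b=1$. A decreasing β with decreasing impatience and $\beta(1)=1$ is constant. ■
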